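\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Mean}{E}
\newcommand{\Rd}{\mathbb{R}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}

\title{On the Exact Optimal Configurations of the Modified Dorfman, Sterrett and Intermediate Group Testing Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Čižikovienė and Skorniakov confined the optimal group sizes of the modified Dorfman and Sterrett schemes to sets of two and three integers, as conjectured by Malinovsky and Albert. We work in the same model: independent items, perfect tests, and known prevalence $p<(3-\sqrt5)/2$. We determine the optimal size exactly for both schemes, and for the Sterrett scheme truncated after any number of pooled tests. The reciprocal of the prevalence at which the optimum changes from $n$ to $n+1$ is shown to lie within $7/n$ of an explicit quadratic in $n$. For the two classical schemes and $p=1/m$ with integer $m\geq3$, this gives square root formulae which are exact, apart from ten listed values of $m$ in the Sterrett case. We also prove that, for each of the schemes, no function built from arithmetic operations, real exponentials and integrals can be rounded to give the optimal size for all small $p$.
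\end{abstract}

\section{Introduction}

Suppose that every item of a large population is bad with probability $p\in(0,1)$, independently of the others, and that all bad items have to be found. A test may be applied to a pool of items, and it is positive exactly when the pool contains a bad one. Group Testing (GT) uses such pools to save tests. In the scheme of Dorfman \cite{Dor}, a batch of $N$ items is tested as one pool, and its members are tested separately only after a positive outcome.

For a given scheme, let $T(N,p)$ be the number of tests spent on one batch, and put
\begin{equation}
 t(N,p)=\frac{\Mean T(N,p)}{N}.
\end{equation}
A positive integer $N_{opt}$ minimizing $N\mapsto t(N,p)$ is called an \emph{optimal configuration}. Samuels \cite{Sam} treated this problem for the original Dorfman scheme. For the modified Dorfman scheme and the Sterrett scheme, Malinovsky and Albert \cite{MA} conjectured short lists of candidates for $N_{opt}$, and Čižikovienė and Skorniakov \cite{CS} confirmed them.

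These lists do not say which candidate is the right one. They also leave open whether $N_{opt}$ is given by a single formula. We answer both questions, for an infinite family of schemes which has the two classical ones as its end members.

Section \ref{s:res} describes the schemes, recalls earlier work, and states the results. Section \ref{s:con} comments on them. All proofs are in Appendix \ref{a:proofs}.

\section{Task related background and results}\label{s:res}

\subsection{Notions and assumptions}

Throughout, items are independent, tests are free of errors, $p$ is known, and $q=1-p$. The letters D and S denote the modified Dorfman scheme and the Sterrett scheme. A superscript indicates the scheme when this is needed. By a theorem of Ungar \cite{Ung}, individual testing cannot be improved upon when $p\geq p_U:=\frac{3-\sqrt5}{2}$. We therefore look for $N_{opt}$ only when $p\in(0,p_U)$.

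\subsection{The schemes}

\emph{Scheme D} \cite{SG}. The batch is tested as a pool. If the pool is positive, its items are tested one at a time. The test of the last item is omitted when all the others are good. For $N\geq1$,
\begin{equation}\label{e:D}
 \Mean T^{(D)}(N,p)=N+1-Nq^N-pq^{N-1}.
\end{equation}

\smallskip\noindent\emph{Scheme S} \cite{Ste}. One starts as in D, but individual testing stops once a bad item is identified. The remaining items, if there are any, form a new batch to which S is applied. For $N\geq1$ (see \cite{SG} or \cite[Result 1]{MA}),
\begin{equation}\label{e:S}
 \Mean T^{(S)}(N,p)=(1+p)N+2q-\frac{1-q^{N+1}}{p}.
\end{equation}

\smallskip\noindent\emph{Schemes $\mathrm S_r$.} Put $\mathrm S_1=\mathrm D$. For $r\geq2$, scheme $\mathrm S_r$ proceeds as S until the first bad item is identified, and then applies $\mathrm S_{r-1}$ to the remaining items. It thus uses at most $r$ pooled tests per batch. We also put $\mathrm S_\infty=\mathrm S$. Truncations of this kind are known; see \cite{JKW,BTC}.

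\subsection{Previous work and our results}

The sharpest description of the optimal configurations known to us is the following one (see also the thesis \cite{Ciz}).

\begin{thm}[Čižikovienė and Skorniakov \cite{CS}]\label{t:CS}
Let $p\in(0,p_U)$ and $k=\lfloor\sqrt{2/p}\rfloor$. Then
\[
 N^{(D)}_{opt}\in\{\lfloor p^{-1/2}\rfloor,\lfloor p^{-1/2}\rfloor+1\},\qquad
 N^{(S)}_{opt}\in\{k,k+1,k+2\}.
\]
The candidate $k+2$ can be dropped when $p>p_*\approx0.1711$.
\end{thm}

Earlier, Pfeifer and Enis \cite{PE} for D, and Malinovsky and Albert \cite{MA} for S, had reduced the search to successive comparisons of neighbouring sizes. As reported in \cite{MA}, Pfeifer and Enis doubted that $N^{(D)}_{opt}$ has a closed form. For the original Dorfman scheme, Samuels \cite{Sam} proved that $N_{opt}$ is monotone in $p$, and Aprahamian, Bish and Bish \cite{ABB} expressed it through the Lambert function.

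The proof of Theorem \ref{t:CS} brackets the minimizer over real $N$, and some information is lost in rounding. We return to the comparison of neighbouring integers and study it as a function of $p$. Fix $r\in\{1,2,\dots,\infty\}$ and define polynomials in $p$ by
\begin{equation}\label{e:F}
\begin{gathered}
 F_n(p)=2+\sum_{j=1}^njq^j+R_n(p),\qquad
 R_n(p)=\sum_{j=r+1}^n j\binom{j-2}{r-1}p^{r-1}q^{j-r-1}w_j,\\
 w_j=1-2p-\frac{(j-1)pq}{r}.
\end{gathered}
\end{equation}
Here $R_n=0$ if $n\leq r$, and in particular for scheme S.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{c|c|c|c}
 $r$ & $\mu_n$ & interval containing $1/p_n-\mu_n$ & $\widehat N(p)$\\\hline
 $1$ (D) & $n^2+\frac12$ & $\left(0,\frac1n\right)$ & $\Big\lceil\sqrt{\frac1p-\frac12}\,\Big\rceil$\\
 $2$ & $\frac{n(n+1)}2-1$ & $\left(0,\frac7n\right)$ & $\Big\lceil\sqrt{\frac2p+\frac94}-\frac12\Big\rceil$\\
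 $3$ & $\frac{n(3n-1)}6+\frac{16}9$ & $\left(-\frac5n,\frac5n\right)$ & $\Big\lceil\sqrt{\frac2p-\frac{127}{36}}+\frac16\Big\rceil$\\
 $4,5,\dots,\infty$ (S) & $\frac{n(3n-1)}6+\frac{23}{18}$ & $\left(0,\frac5{2n}\right)$ & $\Big\lceil\sqrt{\frac2p-\frac{91}{36}}+\frac16\Big\rceil$
\end{tabular}
\caption{Location of the switching points, and the rule $\widehat N(p)=\min\{n\geq1:\mu_n\geq1/p\}$.}\label{tab}
\end{table}

\begin{prop}\label{p:main}
Let $r\in\{1,2,\dots,\infty\}$. For each $n\geq1$, the equation $pF_n(p)=1$ has a smallest positive root $p_n$, and $p_U=p_1>p_2>\dots\to0$.
\begin{itemize}
\item[(i)] For $p\in(0,p_U)$, the size $n$ is optimal for $\mathrm S_r$ if and only if $n\geq2$ and $p_n\leq p\leq p_{n-1}$.
\item[(ii)] For every $n\geq2$, the number $1/p_n-\mu_n$ lies in the interval given in Table \ref{tab}.
\end{itemize}
\end{prop}

Part (ii) turns this description into a square root formula.

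\begin{prop}\label{p:rule}
Let $r\in\{1,2,\dots,\infty\}$ and $p\in(0,p_U)$. For $n\geq2$, let $J_n$ be the closed interval with end points $\mu_n$ and $1/p_n$.
\begin{itemize}
\item[(i)] Every optimal size differs from $\widehat N(p)$ by at most one. If $1/p\notin\bigcup_nJ_n$, then $\widehat N(p)$ is the only optimal size. The set of $p\in(0,\varepsilon)$ with $1/p\in\bigcup_nJ_n$ has measure $O(\varepsilon^2)$, uniformly in $r$.
\item[(ii)] Let $p=1/m$ with an integer $m\geq3$. Then D and S have unique optimal sizes, namely
\[
 N^{(D)}_{opt}=\lceil\sqrt m\,\rceil,\qquad
 N^{(S)}_{opt}=\left\lceil\sqrt{2m-\tfrac{91}{36}}+\tfrac16\right\rceil-\mathbf 1_M(m),
\]
where $M=\{3,9,13,32,60,97,143,198,262,335\}$.
\end{itemize}
\end{prop}

For scheme S, there is also a formula without exceptions, in the spirit of \cite{ABB}, and two candidates always suffice in Theorem \ref{t:CS}. Let $W_{-1}$ be the inverse of $(-\infty,-1]\ni u\mapsto ue^u$.

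\begin{prop}\label{p:S}
Consider scheme S with $p\in(0,p_U)$, and put $k=\lfloor\sqrt{2/p}\rfloor$.
\begin{itemize}
\item[(i)] The smallest optimal size is $\lceil\nu(p)\rceil$, where
\[
 \nu(p)=\frac1{\ln q}\,W_{-1}\!\left(\frac{(1-2pq)\,q^{q/p}\ln q}{p}\right)-\frac1p.
\]
There is a second optimal size, equal to $\nu(p)+1$, exactly when $\nu(p)$ is an integer.
\item[(ii)] If $p>p_9\approx0.025$, then $N^{(S)}_{opt}\in\{k,k+1\}$. If $p<p_8\approx0.031$, then $N^{(S)}_{opt}\in\{k+1,k+2\}$. Neither threshold can be improved.
\end{itemize}
\end{prop}

Finally, one may ask whether a better expression under the ceiling sign would remove the exceptional set in Proposition \ref{p:rule}(i). Consider real functions defined near $+\infty$. Let $\mathcal L$ be the smallest class of them which contains the constants and the identity, and is closed under addition, multiplication, division by an eventually nonvanishing function, $f\mapsto e^f$, and taking antiderivatives. Logarithms, radicals and real powers of positive members of $\mathcal L$ belong to $\mathcal L$.

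\begin{prop}\label{p:no}
Let $r\in\{1,2,\dots,\infty\}$. There is no $f\in\mathcal L$ such that $\lceil f(1/p)\rceil$ is optimal for $\mathrm S_r$ for all sufficiently small rational $p>0$. The same holds for rounding down and for rounding to the nearest integer.
\end{prop}

\section{Concluding remarks}\label{s:con}

The results show how often each candidate of Theorem \ref{t:CS} is the right one. For D, the candidate $n=\lfloor p^{-1/2}\rfloor$ is optimal only if $n^2\leq1/p\leq1/p_n$, an interval of length less than one. For S, the candidate $k$ is never optimal below $p_8$. The candidate $k+2$ is optimal when $1/p_n\leq1/p<n^2/2$ for some $n\geq9$. This interval has length $n/6+O(1)$, while consecutive values of $n^2/2$ are $n+O(1)$ apart. So the shares of $(0,\varepsilon)$ on which $k+1$ and $k+2$ are optimal tend to $5/6$ and $1/6$ as $\varepsilon\to0$.

Table \ref{tab} also shows the effect of each additional pooled test. The second one changes the coefficient of $n^2$ in $1/p_n$, the third changes the coefficient of $n$, and the fourth changes only the constant term. All further ones together move $1/p_n$ by less than $5/(2n)$.

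Proposition \ref{p:no} gives a precise sense in which the doubt of Pfeifer and Enis was justified. It concerns a single rounding of a function from $\mathcal L$. It does not exclude other special functions, as Proposition \ref{p:S} shows, or rules which round and then compare.

\appendix
\section{Proofs}\label{a:proofs}

We write $m=1/p$, $m_n=1/p_n$, $\kappa_n=n(3n-1)/6$, and $H_r(N)$ for the expected number of tests which $\mathrm S_r$ spends on $N$ items. We set $H_r(N)=0$ for $N\leq0$. Taylor's formula gives, for integers $j\geq0$,
\begin{equation}\label{e:taylor}
 q^j=1-jp+\binom j2p^2-\theta_j\binom j3p^3,\qquad q^j\leq\theta_j\leq1.
\end{equation}

\medskip\noindent\emph{Proof of Proposition \ref{p:main}.} Step 1 links $F_n$ to the cost. Steps 2--4 produce, for each $n\geq2$, numbers $m_n^-<m_n^+$ such that
\begin{equation}\label{e:brace}
 F_n(1/m_n^-)>m_n^-,\qquad F_n(1/m_n^+)<m_n^+.
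\end{equation}
Steps 5 and 6 deduce the claims.

\smallskip\emph{Step 1: differences of the cost.} Put $c_r(n)=H_r(n+1)-2H_r(n)+H_r(n-1)$ and $d_r=c_r-c_\infty$. By \eqref{e:S}, $c_\infty(n)=pq^n$ for $n\geq2$. We claim that, for finite $r$ and $n\geq2$,
\begin{equation}\label{e:d}
 d_r(n)=p^rq^{n-r-1}\left[(1-2p)\binom{n-2}{r-1}-pq\binom{n-1}r\right]
 =p^rq^{n-r-1}\binom{n-2}{r-1}w_n.
\end{equation}
For $r=1$ this follows from \eqref{e:D}. For $r\geq2$, conditioning on the position of the first bad item gives
\[
 H_r(N)=1+\sum_{j=1}^Npq^{j-1}\big(\min(j,N-1)+H_{r-1}(N-j)\big),\qquad N\geq1.
\]
The same identity holds with $H_\infty$ on both sides. Subtract the two and take second differences. All the schemes coincide for $N\leq2$, so $d_{r-1}(i)=0$ for $i\leq1$, and we obtain
\[
 d_r(n)=\sum_{i=2}^{n-1}pq^{n-i-1}d_{r-1}(i).
\]
Now \eqref{e:d} follows by induction from $\sum_{i=0}^{a}\binom ib=\binom{a+1}{b+1}$.

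Next, put
\[
 G(n)=n(n+1)\big(t(n,p)-t(n+1,p)\big)=(n+1)H_r(n)-nH_r(n+1).
\]
Then $G(1)=1-3p+p^2=1-p(2+q)$, and
\begin{equation}\label{e:Gdiff}
 G(n-1)-G(n)=nc_r(n),\qquad n\geq2.
\end{equation}
Summation yields
\begin{equation}\label{e:GF}
 G(n)=1-pF_n(p).
\end{equation}
In particular, $p_1=p_U$.

If $r$ is finite, a batch with more than $r$ bad items takes exactly $N+r$ tests, and no batch takes more than $2N$. Hence, for fixed $p$ and finite $r$,
\begin{equation}\label{e:limit}
 H_r(N)=N+r+O(N^{r+1}q^N),\qquad N\to\infty.
\end{equation}

\smallskip\emph{Step 2: brackets for $r=1$.} We take $m_n^-=\mu_n$ and $m_n^+=\mu_n+1/n$. By \eqref{e:D} and \eqref{e:GF},
\begin{equation}\label{e:FD}
 F_n(p)=n^2q^n+(n+1)q^{n-1}.
\end{equation}
Let $m=n^2+\delta$ with $\delta>0$, and $a=n^4-2n^2-n+2$. By \eqref{e:taylor},
\[
 F_n=n^2+n+1-(n^3+n^2-1)p+\frac a2p^2-\rho,\qquad 0\leq\rho\leq\frac{na}{6}p^3\leq\frac n{6m}.
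\]
Therefore
\[
 F_n-m=-\delta+\frac{(n+1)\delta+1}m+\frac a{2m^2}-\rho.
\]
For $\delta=\frac12$ we have $a>m^2-3m-n$, so $m(F_n-m)>n\left(\frac13-\frac1{2m}\right)>0$.

For $\delta=\frac12+\frac1n$ we use $a\leq(n^2-1)^2\leq m^2-(1+\delta)m$. This gives $m(F_n-m)\leq\frac74-\frac n2-\frac1{n^2}$, which is negative for $n\geq4$. For $n=2,3$, formula \eqref{e:FD} gives $F_2(1/5)=4.96<5$ and $F_3(6/59)<0.81\cdot12.1<59/6$.

\smallskip\emph{Step 3: brackets for $r\geq3$.} For every $r\geq2$ we have $F_2=5-5p+2p^2$, and \eqref{e:brace} holds with $m_2^-=7/2$ and $m_2^+=4$. In this step and the next, let $n\geq3$. Put
\[
 A_i=\sum_{j=1}^nj\binom ji=\binom{n+1}{i+1}\frac{(i+1)n+i}{i+2},\qquad U=2+A_0-A_1p+A_2p^2.
\]
By \eqref{e:taylor},
\begin{equation}\label{e:FU}
 U-A_3p^3\leq F_n^{(S)}\leq U-q^nA_3p^3.
\end{equation}
In terms of $\kappa=\kappa_n$,
\[
 A_0=\kappa+\frac{2n}3,\qquad A_1=\frac{6n+11}9\kappa+\frac{10n}{27},\qquad
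 A_2=\frac{\kappa^2}2+\frac{n\kappa}3-\frac{n(n+1)}{12},
\]
and
\begin{equation}\label{e:A3}
 A_3=\frac{n(n^2-1)(n-2)(n+\frac34)}{30}\leq\frac{n^3(n-\frac13)^2}{30}=\frac{2n\kappa^2}{15}.
\end{equation}
Let $m=\kappa+\delta$ with $\delta>0$. Substituting $\kappa=m-\delta$, we get the identity
\begin{equation}\label{e:U}
 U-m=\frac{23}{18}-\delta+\frac Lm-\frac V{m^2},
\end{equation}
where
\[
 L=\frac{(6n+2)\delta}9-\frac n{27},\qquad V=\frac{n(n+1)}{12}+\frac{n\delta}3-\frac{\delta^2}2.
\]
We have $V>0$ if $\delta\leq5n/6$. Also $V\leq m/3$ for every $\delta$, since
\[
 \frac m3-V=\frac12\left(\delta-\frac{n-1}3\right)^2+\frac{n^2-n-2}{36}.
\]
Together with \eqref{e:FU} and \eqref{e:A3}, this gives
\begin{equation}\label{e:low}
 F_n^{(S)}-m\geq\frac{23}{18}-\delta+\frac1m\left(\frac{(6n+2)\delta}9-\frac{23n}{135}-\frac13\right).
\end{equation}

\emph{The lower bracket.} Let $\delta\geq23/18$. The expression in parentheses in \eqref{e:low} is at least $\frac{92n}{135}-\frac4{81}>0$. Hence
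\begin{equation}\label{e:low2}
 F_n-m>\frac{23}{18}-\delta+R_n.
\end{equation}
Moreover $R_n\geq0$: the sum is empty for $n=3$, and for $n\geq4$ we have $m\geq2n$, so $w_j>0$ for $j\leq n$. Thus $m_n^-=\kappa+23/18$ is admissible for all $r\geq3$. We make this choice unless $r=3$ and $n\geq11$.

In the latter case take $\delta=\frac{16}9-\frac5n$. Then $\frac{23}{18}<\delta<\frac n6$, so $\kappa<m<n^2/2$. We have
\[
 B:=\sum_{j=4}^nj\binom{j-2}2=\frac{(n-1)(n-2)(n-3)(n+\frac43)}8,\qquad
 \frac{n^4}8\left(1-\frac6n\right)\leq B\leq\frac{\kappa^2}2.
\]
For $4\leq j\leq n$,
\[
 q^{j-4}w_j\geq1-(j-4)p-2p-\frac{(j-1)p}{3}\geq1-\frac{4n}{3\kappa}\geq1-\frac3n.
\]
So $R_n\geq\frac12(1-\frac6n)(1-\frac3n)>\frac12-\frac5n$. By \eqref{e:low2}, we may take $m_n^-=\mu_n-5/n$.

\emph{The upper bracket.} Let $r\geq4$, and let $K$ be the number of bad items among $j$ items. For $j>r$, the number $\binom{j-2}{r-1}p^{r-1}q^{j-r-1}$ is the probability that the first $j-2$ of them include exactly $r-1\geq3$ bad ones. Since $w_j\leq1$, the terms with index $j$ in \eqref{e:F} add up to at most $j$ times
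\[
 \Prob(K=0)+\Prob(K\geq3)\leq\Mean\frac{(K-1)(K-2)}2=1-jp+\binom j2p^2.
\]
Hence $F_n\leq U$. Take $\delta=\frac{23}{18}+\frac5{2n}\leq\frac{5n}6$. Dropping $V$ from \eqref{e:U}, we obtain
\[
 324\,nm\,(m-F_n)\geq141n^2-767n+855+\frac{2025}n.
\]
The right-hand side equals $498$ at $n=3$. Its quadratic part equals $43$ at $n=4$ and increases afterwards. So we may take $m_n^+=\kappa+\frac{23}{18}+\frac5{2n}$. The same choice works for $r=n=3$, because then $R_n=0$.

For $r=3$ and $n\geq4$ we have $R_n\leq Bp^2\leq\frac12$, so $F_n\leq U+\frac12$. Take $\delta=\frac{16}9+\frac5n\leq\frac{5n}6$. Then \eqref{e:U} gives
\[
 nm\,(m-F_n)\geq\frac{73}{54}n^2-\frac{739}{162}n+\frac{70}9+\frac{25}n>0,
\]
so we may take $m_n^+=\mu_n+5/n$.

\smallskip\emph{Step 4: brackets for $r=2$.} We take $m_n^-=\mu_n$ and $m_n^+=\mu_n+7/n$. Both are at least $5$. Here $F_n=2+q+\sum_{j=2}^nj\gamma_j$, where
\[
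 \gamma_j=q^j+(j-2)pq^{j-3}(1-2p)-\binom{j-1}2p^2q^{j-2}.
\]
For $j\geq3$ and $p\leq1/2$, the Bonferroni inequalities give
\[
 0\leq q^{j-3}(1-2p)-1+(j-1)p\leq\binom{j-1}2p^2,\qquad 0\leq1-q^{j-2}\leq(j-2)p.
\]
With \eqref{e:taylor}, it follows that, for $j\geq2$,
\[
 -\binom j3p^3\leq\gamma_j-\big(1-2p-(j-1)(j-3)p^2\big)\leq(j-1)(j-2)^2p^3.
\]
Multiply by $j$ and sum, using $j(j-1)(j-2)^2\leq(j-1)^4$. The result is
\[
 F_n=2+A_0-(2A_0-1)p-\left(A_0^2-\frac{8n-5}3A_0\right)p^2+\rho,\qquad -A_3p^3\leq\rho\leq\frac{n^5p^3}5.
\]
Let now $m=A_0+\delta$ and $u=A_0/m$. Then
\[
 F_n-m=-1-\delta+\frac Ym-\frac{\delta^2}{m^2}+\rho,\qquad Y=4\delta+1+\frac{8n-5}3u.
\]
For $\delta=-1$ we have $u>1$ and $m\geq\kappa_n$. By \eqref{e:A3}, $m(F_n-m)\geq\frac{8n-17}3-\frac{2n}{15}>0$.

For $\delta=\frac7n-1$ we have $m\geq n^2/2$, so $\rho\leq\frac8{5n}$. We claim that $\frac Ym\leq\frac{16}{3n}$. If $3\leq n\leq7$, then $u\leq1$, and it suffices to check $\delta(12n-16)\leq10n$. This is equivalent to $(n-2)(11n-28)\geq0$. If $n\geq8$, then $\delta<0$ and $u>1$, so $Y\leq8nu/3$. The claim then follows from $m^2\geq A_0(A_0-2)\geq A_0n^2/2$. Consequently
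\[
 F_n-m\leq\frac1n\left(-7+\frac{16}3+\frac85\right)<0.
\]

\smallskip\emph{Step 5: locating and ordering the roots.} Put $\Phi_n(p)=pF_n(p)$. Since $\Phi_n(0)=0$, \eqref{e:brace} shows that $p_n$ exists and that $p_n<1/m_n^-$. In particular $p_n\to0$. Let $I_n=(0,b_n]$, where
\[
 b_2=\frac25,\qquad b_3=\begin{cases}1/4,&r=1,\\2/7,&r\geq2,\end{cases}\qquad b_n=\frac{0.51}{n-1}\quad(n\geq4).
\]

We first show that $\Phi_n$ is strictly increasing on $I_n$. The function $pq^j$ increases on $(0,\frac1{j+1}]$. By \eqref{e:FD}, this settles the case $r=1$, $n\geq3$. The other polynomials with $n\leq3$ are
\begin{align*}
 \Phi_2&=7p-11p^2+4p^3\quad(r=1),& \Phi_2&=5p-5p^2+2p^3\quad(r\geq2),\\
 \Phi_3&=8p-11p^2+2p^3\quad(r=2),& \Phi_3&=8p-14p^2+11p^3-3p^4\quad(r\geq3),
\end{align*}
and their derivatives are positive on the respective intervals. Let $r\geq2$ and $n\geq4$. As $b_n\leq\frac1{n+1}$, only the terms of $pR_n$ need attention. For $j\leq n$ and $p\in I_n$ we have $p\leq0.17$ and $x:=(j-1)p\leq0.51$. Thus $w_j\geq0.405$ and $pq|w_j'|\leq2p+x/2\leq0.595$. Since $1.49\cdot0.405>0.595$,
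\[
 \frac{d}{dp}\big(p^rq^{j-r-1}w_j\big)=p^{r-1}q^{j-r-2}\big((r-x)w_j+pqw_j'\big)>0.
\]

In all cases $m_2^-\geq7/2$, $m_3^-\geq5$, and $m_n^-\geq2n$ for $n\geq4$. So $1/m_n^\pm\in I_n$, and \eqref{e:brace} yields
\begin{equation}\label{e:mn}
 m_n^-<m_n<m_n^+.
\end{equation}
With the brackets chosen above, this proves (ii).

Next, $p_{n-1}\in I_n$. For $n=2$ this is $p_U<2/5$. For $n=4$ and $r\geq2$ it follows from $\Phi_3(0.17)>1.006$. In all other cases it follows from $p_{n-1}<1/m_{n-1}^-$.

If $r<n$, then $w_n\geq0$ at $p=p_{n-1}$. Indeed, $w_2=1-3p_1+p_1^2=0$; further, $w_3\geq1-(2+2/r)b_3\geq0$; and $w_n\geq1-0.34-0.51$ for $n\geq4$. Hence, for all $r$ and $n\geq2$, we have $c_r(n)\geq pq^n>0$ at $p=p_{n-1}$. By \eqref{e:Gdiff} and \eqref{e:GF}, $\Phi_n(p_{n-1})=1+nc_r(n)>1$. Therefore $p_n<p_{n-1}$.

\smallskip\emph{Step 6: global optimality.} Fix $n\geq2$ and $p\in[p_n,p_{n-1})$. By Step 5, $G(i)>0$ for $i<n$, and $G(n)\leq0$ with equality exactly when $p=p_n$. That is,
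\[
 1=t(1,p)>\dots>t(n,p)\leq t(n+1,p),
\]
with equality at the end exactly when $p=p_n$. By \eqref{e:limit} and \eqref{e:S}, $t(N,p)$ tends to $1$ or to $1+p$. So the minimum over $N$ is attained, and it remains to exclude $N\geq n+2$.

If $c_r(j)\leq0$ for some $j\geq2$, then $r$ is finite and $\binom{j-2}{r-1}w_j<0$. From this index on,
\[
 q^{-j}c_r(j)=p+p^rq^{-r-1}\binom{j-2}{r-1}w_j
\]
is strictly decreasing. So $c_r(j')<0$ for all $j'>j$. By \eqref{e:Gdiff}, it follows that $G(j)<\max(G(i),G(l))$ whenever $1\leq i<j<l$. An optimal $N\geq n+2$ would satisfy $G(N-1)\geq0\geq\max(G(n),G(N))$, which is impossible. This proves (i). \qed

\medskip\noindent\emph{Proof of Proposition \ref{p:rule}.} (i) The smallest optimal size is $\min\{n\geq2:m\leq m_n\}$. Since $\mu_1<m_1$, we also have $\widehat N=\min\{n\geq2:m\leq\mu_n\}$. If $m\notin\bigcup_nJ_n$, the two numbers agree and there is no tie.

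By \eqref{e:mn}, $J_n\subset[\mu_n-\frac12,\mu_n+\frac7n]$, while $\mu_{n+1}-\mu_n\geq n+\frac13$. So $J_n$ lies strictly to the left of $J_{n+1}$ for $n\geq3$. The same is true for $n=2$, because $J_2\subset(0,5)$ and $J_3\subset[5,\infty)$. Hence, if $m\in J_n$, then $\widehat N$ and all optimal sizes belong to $\{n,n+1\}$.

The set $\{p:1/p\in J_n\}$ has length $O(n^{-5})$. It meets $(0,\varepsilon)$ only if $n$ exceeds a constant multiple of $\varepsilon^{-1/2}$. Summing over such $n$ gives $O(\varepsilon^2)$, with absolute constants.

(ii) For D we have $n^2<m_n<n^2+1$ for $n\geq2$, which gives the formula and uniqueness.

For S we must find the integers $m$ in $J_n=[\mu_n,m_n]$. The only one in $J_2$ is $3$, and it is an interior point. Let $n\geq3$ and $m=\kappa_n+\delta$. Then $\frac{23}{18}\leq\delta<\frac{23}{18}+\frac5{2n}$. Also $\delta+n/3$ is an integer, because $\kappa_n=\binom n2+\frac n3$. This leaves three possibilities:
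\[
 (n,m)=(3,6);\qquad(n,m)=(4,9);\qquad n\equiv2\ (\mathrm{mod}\ 3),\quad\delta=\frac43,\quad m=\frac{3n^2-n+8}6.
\]
By Step 5, in each case $m_n-m$ has the sign of $F_n(1/m)-m$. We have $F_3(1/6)=429/72<6$ and $F_4(1/9)>9.07$. In the third case, \eqref{e:low} gives
\[
 540\,m\,(F_n-m)\geq-15n^2+393n-60,
\]
which is positive for $5\leq n\leq26$. In the other direction, \eqref{e:FU} and \eqref{e:U} give
\[
 F_n-m\leq-\frac1{18}+\frac{23n+8}{27m}-\frac{q^nA_3}{m^3}.
\]
The sum of the first two terms is negative when $3n^2-93n-24>0$, hence for $n\geq32$. For $n=29$ we have $m=417$, $A_3=652239$ and $q^n>0.9$, so $F_n-m<0.0044-0.008<0$.

Thus the integers in $\bigcup_nJ_n$ are $3$, $9$, and $(3n^2-n+8)/6$ for $n=5,8,\dots,26$. They form the set $M$. Each satisfies $\mu_n<m<m_n$, so its only optimal size is $n=\widehat N-1$. \qed

\medskip\noindent\emph{Proof of Proposition \ref{p:S}.} (i) By \eqref{e:S},
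\begin{equation}\label{e:GS}
 pG(n)=q^{n+1}(1+np)-(1-2pq).
\end{equation}
Since $\ln q<-p$, the function $x\mapsto q^{x+1}(1+xp)$ is strictly decreasing on $[0,\infty)$. It goes from $q>1-2pq$ to $0$, so it equals $1-2pq$ at a single point $\nu$. Therefore $G(n)$ has the sign of $\nu-n$. The number $u=(\nu+1/p)\ln q$ is less than $-1$ and satisfies $ue^u=p^{-1}(1-2pq)q^{q/p}\ln q$. Hence $\nu=\nu(p)$, and the claim follows from Step 6.

(ii) We first show that $m_n>n^2/2$ for $n\leq8$ and $m_n<n^2/2$ for $n\geq9$. The case $n=1$ is clear. As $n^2/2=\kappa_n+n/6$, Proposition \ref{p:main}(ii) covers $2\leq n\leq7$ and $n\geq10$. The previous proof showed that $m_8>32$. For $n=9$ and $\delta=3/2$, identity \eqref{e:U} reads $U-m=-V/m^2<0$, so $m_9<40.5$. With Proposition \ref{p:main}(ii), we get
\[
 32<m_8<32.26,\qquad40.27<m_9<40.5.
\]
By \eqref{e:mn}, we also have $(n-1)^2/2<m_n<(n+1)^2/2$ for all $n\geq2$.

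Let $n$ be optimal, so that $m_{n-1}\leq m\leq m_n$. If $m<m_9$, then $n\leq9$ and $(n-1)^2<2m<(n+1)^2$. Hence $n\in\{k,k+1\}$. If $m>m_8$, then $n\geq9$ and $(n-2)^2<2m<n^2$. Hence $n\in\{k+1,k+2\}$.

For $m\in(m_9,40.5)$ the only optimal size is $10=k+2$. For $m\in(32,m_8)$ it is $8=k$. So both thresholds are sharp. \qed

\medskip\noindent\emph{Proof of Proposition \ref{p:no}.} We use three published results. A \emph{Hardy field} is a field of germs at $+\infty$ of real functions which is closed under differentiation. Its nonzero elements are invertible, so they have no zeros near $+\infty$. A \emph{Liouvillian extension} of a differential field is obtained by finitely many adjunctions of algebraic elements, antiderivatives, and exponentials of antiderivatives. All fields below have characteristic zero.

\begin{itemize}
\item[(H)] (See \cite{Ros83}.) If $K\supset\Rd$ is a Hardy field and $g\in K$, then adjoining $e^g$, or an antiderivative of $g$, gives a Hardy field.
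\item[(R)] (Rosenlicht \cite{Ros69}.) Let $y\neq0$ and $z$ belong to a Liouvillian extension of a differential field $K$ with the same constants as $K$. Suppose that $y'/y=z'$, and that $K(y,z)$ is algebraic over each of $K(y)$ and $K(z)$. Then $y$ and $z$ are algebraic over $K$.
\item[(A)] (Ax \cite[Theorem 3]{Ax}.) In a differential field with constants $C$, let $y_i'/y_i=z_i'$ for $i=1,2$. If no nontrivial rational linear combination of $z_1,z_2$ is constant, then $C(y_1,y_2,z_1,z_2)$ has transcendence degree at least $3$ over $C$.
\end{itemize}
Our use of (R) follows Bronstein, Corless, Davenport and Jeffrey \cite{BCDJ}, who applied it to the Lambert function.

\smallskip\emph{Step 1: the form of $G$.} We show that
\begin{equation}\label{e:form}
 G(n)=\alpha-q^nP(n),\qquad n\geq1,
\end{equation}
where $\alpha\neq0$, $P$ is a nonconstant polynomial, and both $\alpha$ and the coefficients of $P$ belong to $\Rd[p,1/p,1/q]$. For $r=\infty$ this is \eqref{e:GS}.

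Let $r$ be finite. By \eqref{e:d}, $nc_r(n)=q^nQ(n)$ for $n\geq2$, where $Q$ is a polynomial of degree $r+1$ over the same ring. The equation $P(X)-P(X-1)/q=Q(X)$ is a triangular linear system for the coefficients of $P$, with diagonal entries $-p/q$. So it has a solution of degree $r+1$. By \eqref{e:Gdiff}, $G(n)+q^nP(n)$ does not depend on $n$. By \eqref{e:limit}, its limit is $r$. Thus \eqref{e:form} holds with $\alpha=r$.

\smallskip\emph{Step 2: from rounding to an identity.} Suppose that $f\in\mathcal L$ and that $\lceil f(m)\rceil$ is optimal for all large rational $m$. By Proposition \ref{p:main} and continuity,
\begin{equation}\label{e:f}
 n-1\leq f(m)\leq n\qquad\text{for }m\in[m_{n-1},m_n]\text{ and all large }n.
\end{equation}
For the other two roundings, \eqref{e:f} holds after replacing $f$ by $f-1$ or $f-\frac12$. It follows that $f(m_n)=n$ for large $n$, that $f(m)\to\infty$, and that $f(m)=O(\sqrt m)$.

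Regard $p$ and $q$ as functions of $m$, and put
\[
 \lambda=-\ln q,\qquad z=\lambda f,\qquad y=e^z,\qquad K=\Rd(m,\lambda).
\]
By (H) and the definition of $\mathcal L$, the germs $f,y,z$ lie in a Hardy field which is a Liouvillian extension of $K$. Both fields have $\Rd$ as their field of constants. By \eqref{e:GF} and \eqref{e:form}, the element $\alpha y-P(f)$ vanishes at $m_n$ for all large $n$. It is therefore the zero germ, and
\[
 y=\alpha^{-1}P(z/\lambda).
\]

\smallskip\emph{Step 3: the contradiction.} The last expression is a nonconstant polynomial in $z$ over $K$. So (R) applies, and $y,z$ are algebraic over $K$. Also $e^\lambda=m/(m-1)\in K$. Hence $\Rd(e^\lambda,y,\lambda,z)$ has transcendence degree at most $2$ over $\Rd$. By (A), $s_1\lambda+s_2z$ is constant for some rational $s_1,s_2$, not both zero. Both $\lambda$ and $z=O(m^{-1/2})$ tend to $0$, so the constant is $0$. Dividing by $\lambda$, we get $s_1+s_2f=0$. This contradicts $f(m)\to\infty$. \qed

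\end{document}
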